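# A Short Proof that ReLU Networks of Polynomial Size Compute Maximum Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hertrich and Sering proved that, for every directed graph with $n$ nodes and $m$ arcs, some ReLU neural network of constant width and of depth and size $O(m^2n^2)$ maps the arc capacities exactly to a maximum flow. We give a short, self-contained proof, which also improves the bound to $O(n^3m)$. The underlying algorithm repeats one operation in a fixed order: it moves flow from a node above its threshold to a neighbor below its threshold. It needs no augmenting paths, no guess of the path length, and no clean-up phase.

## 1 Introduction

A feedforward neural network with rectified linear units (NN) composes affine maps with the function $z\mapsto\max\{0,z\}$. Such networks represent precisely the continuous piecewise linear functions [1]. It is much harder to tell which of these functions have *small* networks, and combinatorial optimization supplies natural test cases.

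The Maximum Flow Problem illustrates the difficulty. Its textbook algorithms keep asking whether a residual capacity or an excess is positive, and their next step depends discontinuously on the answer. An NN cannot imitate such a step on arbitrary real inputs. Hertrich and Sering [6] overcame this with a variant of the Edmonds–Karp–Dinic algorithm [3, 4] that never branches. We replace it with an algorithm that is easier to state and to analyze.

### 1.1 Main Result

**Theorem 1.** *Fix a directed graph $G=(V,E)$ with $n$ nodes and $m\ge1$ arcs, and distinct nodes $s,t$. There is an NN of width $1$ and of depth and size $O(n^3m)$ that maps every capacity vector $\nu\in\mathbb R^E_{\ge0}$ to a maximum $s$-$t$-flow. In particular, depth and size $O(m^2n^2)$ suffice.*

The last sentence is the maximum flow theorem of [6], in the same network model.

### 1.2 Discussion of the Result

**What becomes simpler.** The algorithm in [6] guesses the length of a shortest augmenting path and stores an excess for every node and every possible distance. Its analysis has four parts:

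1. Inductions show that each excess is stored at the correct distance.
2. A clean-up phase is shown to restore flow conservation.
3. A lexicographically smallest path exhibits a saturated arc.
4. A level graph argument bounds the number of augmentations.

Here each node has a single excess. The core of the analysis is one claim about the pushes out of a node (Claim 4) and one short induction (Claim 5). The only fact taken from flow theory is that no flow value exceeds the capacity of a cut.

**Size.** For dense graphs the size drops from $O(n^6)$ to $O(n^5)$. This answers the question in [6] of whether smaller networks exist. Black, Hertrich, Kober, and Loho [2, Theorem 1.1] use $O(n^2)$ maximum flow networks to separate virtual from ordinary extension complexity. Substituting Theorem 1 lowers their upper bound from $O(n^8)$ to $O(n^7)$.

### 1.3 Further Related Work

The closest work is [6]. From it we take the idea of encoding distances by the positivity of values in a dynamic program, and of using these values to limit what a node may receive. Our thresholds are a cumulative version of their fattest path values, with a sum in place of the maximum. The main new ingredient is that a threshold also prescribes what a node must *keep*.

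Preflows are due to Karzanov [8]. The push operation, the measurement of progress by growing node distances, and the idea of finding the optimal value before the flow come from Goldberg and Tarjan [5]. Our sweeps and summed capacities are reminiscent of Tarjan's wave algorithm [12] and of the node throughputs of Malhotra, Kumar, and Maheshwari [11].

Kolman, Koreček, and Tiwary [9] recently obtained polynomial-size NNs for the optimal value over any family of integral polytopes that admits polynomial-time optimization. They also describe concurrent results of Barez and of Black, Hertrich, Kober, Loho, and Stargalla. These theorems are far more general than ours. They rest on simulating Boolean computation and rounding by continuous functions, which is considerably more involved than the argument below.

The paper [6] also contains an independent theorem on minimum spanning trees. The appendix records a short proof of it from known ideas.

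## 2 Algorithm and Proof Overview

We assume that $E$ contains the reverse of each of its arcs. Adding missing arcs with capacity zero at most doubles $m$.

**The subroutine.** The procedure Route places a supply $B\ge0$ at $s$ and moves as much of it as possible to $t$. It maintains residual capacities $c_{vw}$, excesses $e_v$, and thresholds $r_{i,v}$. Nodes and arcs are scanned sequentially, in any fixed order.

```
Algorithm 1: Route(ν, B)

c ← ν
e[s] ← B;         e[v] ← 0    for all v ≠ s
r[0,t] ← B + 1;   r[0,v] ← 0  for all v ≠ t
repeat n² times                                    // one round
    for i = 0, ..., n−2
        for v ∈ V
            r[i+1,v] ← r[i,v] + Σ_{vw ∈ E} min{ c[vw], r[i,w] }
    for i = n−1, ..., 0                            // pass i
        for vw ∈ E                                 // push along vw
            f ← max{ 0, min{ c[vw], e[v] − r[i,v], r[i,w] − e[w] } }
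            c[vw] ← c[vw] − f;   c[wv] ← c[wv] + f
            e[v]  ← e[v]  − f;   e[w]  ← e[w]  + f
return (c, e[t])
```

In pass $i$, a node gives away only what it holds above $r_{i,v}$, and it accepts flow only up to $r_{i,v}$. The thresholds fall from pass to pass. The drop $r_{i+1,v}-r_{i,v}$ is large enough that a node holding $r_{i+1,v}$ can, for each outgoing arc, either saturate the arc or fill its head to the threshold.

From this we deduce that a round never decreases a residual distance to $t$, and that it empties every node $v\neq t$ whose distance stays finite and unchanged. After $n^2$ rounds, no excess outside $t$ can reach $t$ any more.

**The main routine.** We call Route twice. With an ample supply, the amount arriving at $t$ is the maximum flow value. With exactly that supply, everything arrives, so flow conservation holds automatically.

```
Algorithm 2: MaxFlow(ν)

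(c, F) ← Route(ν, Σ_{vw ∈ E} ν[vw])
(c, F) ← Route(ν, F)
return x[vw] = max{ 0, ν[vw] − c[vw] } for all vw ∈ E
```

## 3 From Programs to Neural Networks

We use the model of [6]. An NN is an acyclic directed graph whose nodes, the *neurons*, lie in layers $0,\dots,k$. Each arc leads to a higher layer, not necessarily the next one. Layer $0$ holds the inputs and layer $k$ the outputs. The other neurons are *hidden*.

Every non-input neuron evaluates a fixed affine function of its predecessors, and a hidden neuron then applies $z\mapsto\max\{0,z\}$. The *depth* $k$ is the length of a longest path. The *size* is the number of hidden neurons, and the *width* is the largest number of them in one layer.

The following is the standard translation of straight-line programs into circuits. A version with parallel instructions appears in [6].

**Proposition 2.** *Consider a fixed sequence of assignments, of which $K\ge1$ have the form $z\leftarrow\max\{0,y\}$ and all others are affine. The function it computes is computed by an NN of width $1$, size $K$, and depth $K+1$.*

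*Proof.* By induction along the sequence, each variable is at each step a fixed affine function of the inputs and of the results of earlier maximum assignments. Represent the $j$-th maximum assignment by a single neuron in layer $j$. Give it arcs from all inputs and all earlier hidden neurons, with weights (possibly zero) and bias taken from the affine function for its argument. Form the outputs in layer $K+1$ in the same way. ∎

Since $\min\{a,b\}=a-\max\{0,a-b\}$, a minimum of two numbers costs one neuron.

## 4 Neural Networks for Maximum Flows

### 4.1 The Maximum Flow Problem

As in [6], the graph has no loops or parallel arcs. An *$s$-$t$-flow* is a vector $x\in\mathbb R^E$ with $0\le x\le\nu$ whose net inflow is zero at all nodes other than $s$ and $t$. Its *value* is the net inflow at $t$.

For $T\subseteq V$, let $\delta^-(T)$ be the set of arcs entering $T$. A vector evaluated on a set denotes the sum of the corresponding entries. Every flow has value at most the minimum cut capacity
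$$\lambda=\min\{\nu(\delta^-(T)) : t\in T\subseteq V\setminus\{s\}\}.$$

An arc $vw$ is *residual* if $c_{vw}>0$. The *distance* of a node is the least number of arcs on a path of residual arcs from it to $t$, or $\infty$ if there is no such path. Distances occur only in the analysis.

### 4.2 Analysis of the Subroutine

Throughout Route we have $c\ge0$, $e\ge0$, $c_{vw}+c_{wv}=\nu_{vw}+\nu_{wv}$, and
$$e(T)=B\cdot[s\in T]+\nu(\delta^-(T))-c(\delta^-(T))\qquad\text{for all }T\subseteq V, \tag{1}$$
where $[s\in T]$ is $1$ if $s\in T$ and $0$ otherwise. Indeed, all of this holds initially. Thresholds are nonnegative, so a push along $vw$ has $0\le f\le\min\{c_{vw},e_v\}$. It changes both sides of (1) by $f$ if $vw$ enters $T$, by $-f$ if $vw$ leaves $T$, and not at all otherwise. Taking $T=V$ gives $e(V)=B$.

**Theorem 3.** *For all $\nu\ge0$ and $B\ge0$, Algorithm 1 ends with $e_t=\min\{B,\lambda\}$.*

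*Proof.* We first study a single round. Write $\bar c,d$ for the residual capacities and distances at its start, and $c',d'$ for those at its end. The thresholds satisfy
$$r_{i+1,v}=r_{i,v}+\sum_{vu\in E}\min\{\bar c_{vu},r_{i,u}\}. \tag{2}$$
Hence they are nondecreasing in $i$, and induction on $i$ gives
$$r_{i,v}>0\ \Longrightarrow\ d(v)\le i. \tag{3}$$

At any moment of pass $i$, call $v$ *open* if $e_v<r_{i,v}$, and *closed* otherwise. The sink is always open, because $e_t\le B<r_{0,t}$. A positive push goes from a closed node to an open one and leaves the sender closed. Moving on to the next pass raises no threshold. So, within the round:

> A closed node stays closed and receives no more flow. An open node has not yet sent any flow.

**Claim 4.** *Let $i\le n-2$, and let $vw$ be an arc with $c'_{vw}>0$. If $v$ is closed and $w$ is open throughout pass $i$, then $v$ ends this pass with $e_v=r_{i,v}$ and began it with $e_v<r_{i+1,v}$.*

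*Proof of Claim 4.* Just before the push along $vw$ in pass $i$, the three numbers
$$c_{vw},\qquad e_v-r_{i,v},\qquad r_{i,w}-e_w$$
are nonnegative. The push subtracts their minimum from each of them. The first stays positive, because it cannot grow once $v$ is closed and it ends at $c'_{vw}>0$. The third stays positive, because $w$ stays open. So the second becomes zero, and $v$ neither sends nor receives flow in the rest of the pass. This proves the first assertion.

It follows that $v$ began the pass with $r_{i,v}$ plus the amount it sent during the pass. Consider the push along any arc $vu$. If $u$ is closed at that moment, then $f=0$. If $u$ is open, it has sent nothing, so $c_{vu}\le\bar c_{vu}$ and
$$f\le\min\{c_{vu},\,r_{i,u}-e_u\}\le\min\{\bar c_{vu},r_{i,u}\}.$$
For $u=w$ we have just seen that the first inequality is strict. Summing over all arcs $vu$ and using (2) proves the second assertion. ∎

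**Claim 5.** *Every node $v$ satisfies $d'(v)\ge d(v)$. If $v\ne t$ and $d'(v)=d(v)<\infty$, then $v$ ends the round with $e_v=0$.*

*Proof of Claim 5.* We show by induction on $i\le n-1$ that every node with $d'(v)=i$ is open throughout pass $i$. For $i=0$ the only such node is $t$.

Let $d'(v)=i+1$, and choose an arc $vw$ with $c'_{vw}>0$ and $d'(w)=i$. By induction, $w$ is open throughout pass $i$. If $v$ were closed at some moment of pass $i+1$, it would begin pass $i$ with $e_v\ge r_{i+1,v}$ and remain closed. This contradicts Claim 4, which completes the induction.

Thus $d'(v)=i$ implies $r_{i,v}>0$, and (3) gives $d(v)\le i$. This proves $d'\ge d$.

Now let $d'(v)=d(v)=i+1$, and choose $w$ as above. By (3) we have $r_{i,v}=0$, so $v$ is closed throughout pass $i$. By Claim 4 it ends that pass with $e_v=0$, and it receives nothing afterwards. ∎

We now consider all rounds together. The distance of each node $v\neq t$ lies in $\{1,\dots,n-1,\infty\}$ and never decreases from one round to the next. So at most $(n-1)^2$ of the $n^2$ rounds change a distance, and some round changes none. By Claim 5, after that round
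$$e_v=0\quad\text{for every node }v\ne t\text{ of finite distance.} \tag{4}$$

No flow moves after this. Indeed, the first later positive push, say along $vw$, would need $v\ne t$, $e_v>0$, $c_{vw}>0$, and $r_{i,w}>0$. By (3), $w$ and hence $v$ would have finite distance, contrary to (4). So (4) holds when the algorithm ends.

Let $T$ be the set of nodes of finite distance at the end. It contains $t$, and no residual arc enters it. By (4) and (1),
$$e_t=e(T)=B\cdot[s\in T]+\nu(\delta^-(T))\ge\min\{B,\lambda\}.$$
Conversely, $e_t\le e(V)=B$, and (1) applied to a minimum cut gives $e_t\le\lambda$. ∎

### 4.3 Analysis of the Main Routine

**Theorem 6.** *For every $\nu\ge0$, Algorithm 2 returns a maximum $s$-$t$-flow.*

*Proof.* The first call has supply $\nu(E)\ge\lambda$, so it returns $F=\lambda$ by Theorem 3. The second call therefore ends with $e_t=\lambda=e(V)$, and all other excesses are zero.

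Since $c\ge0$, the output satisfies $0\le x\le\nu$. Since $\nu_{vw}-c_{vw}=-(\nu_{wv}-c_{wv})$, we have $x_{vw}-x_{wv}=\nu_{vw}-c_{vw}$. By (1) with $T=\{v\}$, the net inflow of $x$ at a node $v\ne s$ is thus $e_v$. So $x$ is a flow of value $\lambda$, and no flow has larger value. ∎

It remains to count neurons.

*Proof of Theorem 1.* All loops depend only on the graph, so Algorithm 2 unrolls into a fixed sequence of assignments. A round needs $(n-1)m$ neurons for the thresholds and three neurons for each of its $nm$ pushes. There are $2n^2$ rounds, and the last line needs $m$ more neurons. The total is at most $8n^3m$, or $16n^3m$ in terms of the original number of arcs. The added reverse arcs carry no flow and are omitted from the output. Theorem 6 and Proposition 2 now give the required network.

For the last assertion, first delete all isolated nodes other than $s$ and $t$. The remaining number of nodes is $n'\le\min\{n,2m+2\}$, so $n'^3m=O(m^2n^2)$. ∎

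## 5 Future Research

A round costs $O(nm)$ neurons because it treats every arc at every possible distance. An algorithm that may branch needs to treat a node only at its actual distance. Can an NN avoid this factor of $n$ and reach size $O(n^2m)$? It would also be interesting to know whether thresholds give equally explicit networks for assignments or minimum cost flows.

## Appendix: Minimum Spanning Trees

The other theorem of [6] gives an NN of depth $O(n\log n)$, width $O(n^2)$, and size $O(n^3)$ for the minimum spanning tree value of a connected graph on nodes $1,\dots,n$. The proof below uses bottleneck paths, an approach due to Maggs and Plotkin [10] and to Jukna and Seiwert [7]. We claim no novelty for it.

Give each missing edge the maximum of all edge weights. This does not change the optimal value. Let $G_\theta$ consist of all nodes and the edges of weight at most $\theta$. Initialize $\beta_{jk}$ to the weight of the edge $jk$. For $l=1,\dots,n$, apply the Floyd–Warshall update
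$$\beta_{jk}\leftarrow\min\{\beta_{jk},\max\{\beta_{jl},\beta_{lk}\}\}$$
in parallel to all distinct $j,k\ne l$. Afterwards, $\beta_{jk}$ is the least $\theta$ for which $G_\theta$ connects $j$ and $k$.

For $k\ge2$, put $y_k=\min_{j<k}\beta_{jk}$. Then $y_k>\theta$ exactly when $k$ is the smallest node of its component in $G_\theta$. So the number of $y_k$ above $\theta$ is one less than the number of components of $G_\theta$. This is also the number of edges heavier than $\theta$ that Kruskal's algorithm selects. As this holds for every $\theta$, the $y_k$ are the edge weights of a minimum spanning tree, and its value is $\sum_{k\ge2}y_k$.

The computation consists of $O(n)$ parallel steps, each with $O(n^2)$ minima or maxima of two numbers. One layer per step gives depth $O(n)$, width $O(n^2)$, and size $O(n^3)$.
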